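# A few logs suffice to build almost all trees, up to O(m) rearrangements, from m regular classes of sites

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

When sites evolve by different Markov processes on one tree, even infinitely long sequences may fail to determine that tree. We determine, up to a constant factor, how much of it can be lost. Suppose that each site follows one of $m$ unknown $r$-state general Markov processes. Suppose also that these are *regular*: root and transition probabilities are at least $f>0$, and transition matrices have determinant at least $\theta>0$ in absolute value. No genericity or separation of the processes is assumed. For fixed $m,r,f,\theta$, we give a polynomial time method that with high probability returns a list of trees containing the true one. Every tree on the list is within $c_0m$ tree bisection and reconnection (TBR) moves of the true tree, where $c_0$ is a large absolute constant. Sequences of polynomial length suffice for every binary tree, and polylogarithmic length suffices for almost all trees under the uniform distribution. Conversely, any two trees at most $m-1$ moves apart generate the same distribution under suitable regular $m$-class models, with $f$ and $\theta$ depending only on $m$ and $r$.

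## 1 Introduction

An evolutionary tree is usually estimated from aligned sequences, under a model in which each site evolves down the tree by a Markov process. The supply of sites is limited, so it matters how the required sequence length grows with the number $n$ of species. Erdős, Steel, Székely and Warnow [8, 9] showed that this length is controlled by the *depth* of the tree. For the general Markov model with fixed parameter bounds, their Witness-Antiwitness Method recovers the tree $T$ from $C^{depth(T)}\log n$ sites [9, Theorem 14]. This is polynomial in $n$ for all trees and polylogarithmic for almost all. For some special models with short edges, $O(\log n)$ sites are now known to be enough [6].

These analyses assume that all sites follow the same process. Real sites differ in rate and composition, and a site may be fast in one lineage and slow in another, which can mislead the standard methods [12]. Section 8.1 of [9] suggests that methods based on small, compact subtrees may withstand such violations of the model. For mixtures of several processes, the following is known.

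1. The tree is not always identifiable [19]. Two classes of sites on a four-leaf tree can already reproduce a distribution from a different tree [13, 20]. A few highly symmetric models avoid this because they have linear invariants [20].

2. The tree is identifiable for *generic* parameters, provided that there are not too many classes [2, 17]. These theorems do not describe what happens on or near the exceptional parameters, and they give no sequence length.

3. Mossel and Roch obtained exact reconstruction, with sequence length bounds, for typical mixtures of large trees [14], and for models in which the sites differ only by a rate factor [15].

As far as we know, these results leave open whether two classes of sites in the general Markov model can hide an unbounded amount of a large tree, even from infinite data.

In this paper we show that they cannot, provided that the processes have positive probabilities and nonsingular matrices. We present the *Rank-Antiwitness Method* (RAM), which is given only the sequences, the number $r$ of states and a bound $m$ on the number of classes. Assume that all root and transition probabilities are at least $f>0$, and that all determinants are at least $\theta>0$ in absolute value. From
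$$k\ge C^{depth(T)}\log n$$
sites, where $C=C(m,r,f,\theta)$, RAM finds with high probability a tree within $c_0m$ TBR moves of $T$ (Theorem 8). Equivalently, deleting at most $c_0m$ edges from the output leaves disjoint, correct subtrees of $T$. The constant $c_0$ is absolute, so the error does not grow with $n$. The classes may be arbitrarily similar, arbitrarily rare, and arranged along the sequence in any way. The running time is polynomial for fixed $m$ and $r$. We also show that $m$ classes can conceal any $m-1$ moves, for suitable $f$ and $\theta$ depending on $m$ and $r$ (Theorem 2). Thus the error bound has the right order.

Several ingredients come from earlier work. Rank tests on flattenings appear in [2, 10], and the connection between rank and parsimony for a single process appears in [5, 18]. Families of disjoint incompatible quartets were used in [7, 11] to compare parsimony with TBR distance, and Lemma 3 is a statement of that kind. Using local statistics to tell sites apart is an idea of [14, 15]. The main new ingredient is Theorem 3, a lower bound on rank that holds however the classes are tuned to cancel each other. Its proof combines the substitution method for tensor rank with a dichotomy similar to the one for injective matrix product states [16].

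Section 2 contains the definitions, and Section 3 shows what $m$ classes can hide. Section 4 proves the rank bound. Section 5 describes a tree construction algorithm that needs a suitable ordering of the leaves, and Section 6 describes the search for that ordering. Section 7 analyzes the resulting method, and Section 8 discusses its limitations.

## 2 Definitions

**Notation:** We write $[n]=\{1,\dots,n\}$, and $\sigma_j(F)$ for the $j$th largest singular value of a matrix $F$. Throughout, $n\ge4$ and $r\ge2$.

**(I) Trees.** The model tree $T$ is unrooted and binary, with leaf set $[n]$. The distance $L(u,v)$ is the number of edges between $u$ and $v$ in $T$. For a set $U$ of leaves, $T_{|U}$ is the subtree spanned by $U$, and $T^*_{|U}$ is obtained from it by suppressing vertices of degree two. A *link* is a path between two distinct leaves, its *ends*. A vertex set $V$ *separates* two vertex sets if every path from one to the other meets $V$, possibly at an endpoint.

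As in [9], $depth(T)$ is the least integer with the following property: when an internal edge is deleted, each of its endpoints is within that distance of a leaf on its own side. We have $1\le depth(T)\le\log_2n$. Put $d=depth(T)+1$. With $d$ in place of $depth(T)$, the property holds for leaf edges too.

The *$\ell$-components* of $U$ are the components of the graph on $U$ that joins $x$ and $y$ when $L(x,y)\le\ell$. Assigning to each vertex of $T$ a nearest leaf shows that $[n]$ has only one $(2d+1)$-component.

**(II) Rearrangements.** A *TBR move* deletes an edge and joins the two resulting trees by a new edge, attached anywhere in each of them. Vertices of degree two are suppressed. The least number of moves from $T$ to $T'$ is denoted by $d_{TBR}(T,T')$. A move is specified by at most three edges, so at most $(2n)^{3j}$ trees lie within $j$ moves of a given tree.

An *agreement forest* of $T$ and $T'$ is a partition $U_1,\dots,U_j$ of their leaves such that $T^*_{|U_i}=T'^*_{|U_i}$ for every $i$, the trees $T_{|U_i}$ are pairwise vertex-disjoint, and so are the trees $T'_{|U_i}$.

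**Theorem 1** (Allen and Steel [1]) *For two binary trees on the same leaves, the least number of parts in an agreement forest is $d_{TBR}(T,T')+1$.*

**(III) Site substitution models.** Root $T$ at an internal vertex. A *Markov process* on $T$ consists of a distribution on $[r]$ at the root and an $r\times r$ stochastic matrix $M(e)$ on each edge, directed away from the root. It generates a state $X_v$ at each vertex. If $V$ separates $A$ from $B$, then $X_A$ and $X_B$ are independent given $X_V$.

The process is *positive* if all root probabilities and matrix entries are positive. It is *$(f,\theta)$-regular* if they are all at least $f$ and $|\det M(e)|\ge\theta$ for all $e$. For example, a fixed irreducible rate matrix, with a positive root distribution and edge lengths in a compact subinterval of $(0,\infty)$, gives regular processes. The bound on the entries is stronger than the corresponding assumptions in [9].

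Let $S$ be a set of at least two leaves, and root $T_{|S}$ at its vertex nearest to the root of $T$. Mark this vertex, the leaves, the vertices of degree three, and any other vertices that we choose. The paths between consecutive marked vertices are *segments*. The states at the marked vertices form a Markov process whose matrices are the products along the segments. If the original process is $(f,\theta)$-regular, then all root probabilities and matrix entries of the new one are at least $f$. The matrix of a segment with $j$ edges has determinant at least $\theta^j$ in absolute value, and its rows differ by at most $(1-f)^j$ in total variation.

**(IV) Classes of sites.** An *$m$-class model* consists of Markov processes $\mathbb P_1,\dots,\mathbb P_m$ on $T$ and an assignment of each of the $k$ sites to one of them. Given the assignment, the sites evolve independently. Only the states at the leaves are observed. The model is $(f,\theta)$-regular if each process is.

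Let $w_c$ be the proportion of sites in class $c$. The *mixture* is $\sum_cw_c\mathbb P_c$. Our guarantees hold for every assignment. By conditioning, they also hold for random assignments, with any dependence between the classes of different sites.

**(V) Flattenings.** For disjoint sets $A,B$ of leaves, the *flattening* $F(A,B)$ is the $r^{|A|}\times r^{|B|}$ matrix of joint probabilities of $X_A$ and $X_B$ under the mixture. The matrix of observed frequencies is $\hat F(A,B)$. The *parsimony score* $p_T(A,B)$ is the least number of edges whose deletion leaves no path from $A$ to $B$.

**Lemma 1** *In every $m$-class model, $\operatorname{rank}F(A,B)\le mr^{p_T(A,B)}$.*

**Proof.** Choose one endpoint of each deleted edge. These vertices separate $A$ from $B$. Conditioning on the class and on their states writes $F(A,B)$ as a sum of at most $mr^{p_T(A,B)}$ matrices of rank one. □

## 3 What m classes of sites can hide

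We first show that a mixture of $m$ processes can erase $m-1$ edges at once.

**Theorem 2** *For all $m$ and $r$ there are $f,\theta>0$ with the following property. If $d_{TBR}(T,T')\le m-1$, then there are $m$ processes on $T$ and $m$ processes on $T'$, all $(f,\theta)$-regular, whose equally weighted mixtures have the same distribution at the leaves.*

**Proof.** Let $\Pi$ be the $r\times r$ matrix with all entries $1/r$, and put $M[y]=yI+(1-y)\Pi$. Then $M[y]M[y']=M[yy']$ and $\det M[y]=y^{r-1}$. The entries of $M[y]$ are positive when $-1/r\le y<1$. All our processes use these matrices and a uniform root distribution.

The function $\sum_{c=1}^m1/(c-t)$ has a zero $t_i$ in $(i,i+1)$ for each $i<m$. Put $y_{c,i}=\gamma/(c-t_i)$, where $\gamma=\gamma(m,r)>0$ is so small that all $|y_{c,i}|\le1/r$. For a nonempty $K\subseteq[m-1]$, partial fractions express $\prod_{i\in K}1/(c-t_i)$ as a linear combination of the terms $1/(c-t_i)$, with coefficients independent of $c$. Therefore
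$$\sum_{c=1}^m\ \prod_{i\in K}y_{c,i}=0.\tag{1}$$

By Theorem 1 there is an agreement forest $U_1,\dots,U_j$ with $j\le m$. Extend the subtrees $T_{|U_i}$ to a partition of the vertices of $T$ into $j$ connected sets, and let $e_1,\dots,e_{j-1}$ be the edges between these sets. In class $c$, put $M[y_{c,i}]$ on $e_i$.

The other matrices are the same in all classes. An edge of $T^*_{|U_i}$ corresponds to a path of $q$ edges in $T$. Here $q\le m$, since a different part hangs from each interior vertex of the path. Put $M[2^{-1/q}]$ on each of these $q$ edges, and put $M[1/2]$ on all remaining edges. The matrices used belong to a finite set depending only on $m$ and $r$, and this set determines $f$ and $\theta$.

The probability of a leaf pattern is affine in each of the parameters on $e_1,\dots,e_{j-1}$. By (1), averaging over the classes has the same effect as setting all these parameters to zero. The parts $U_i$ are then independent, and $U_i$ has the distribution generated by $T^*_{|U_i}$ with $M[1/2]$ on every edge. This description involves only the forest, so the same construction on $T'$ gives the same distribution. □

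For large $n$, every tree has another tree at distance exactly $m-1$, by the count in (II). Assign the sites to classes independently and uniformly. On one of these two trees, any method then errs by at least $(m-1)/2$ moves with probability at least $1/2$, whatever the sequence length.

The theorem also explains why we count moves rather than wrong splits. Moving a leaf from one end of a caterpillar to the other changes every internal split, and two classes can conceal this move.

## 4 A lower bound on the rank of a flattening

### 4.1 Guarded systems

For a single positive nonsingular process, each of several disjoint links from $A$ to $B$ contributes a factor $r$ to the rank. The construction in Section 3 shows that a mixture can cancel such factors. We now prove that it can cancel only $O(m)$ of them, when the links are suitably insulated from each other.

**Definition 1:** A *block* consists of two vertex-disjoint links, three sets $V_1,V_2,V_3$ of at most four vertices each, and a leaf $z(v)$ for each vertex $v$ in these sets. We call $v\in V_i$ a *guard* and $z(v)$ its *probe*, and both have *level* $i$. The four ends of the links have level $0$. Ends, guards and probes are called *terminals*. A *guarded system* is a family of blocks, with all terminals distinct, such that:

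- (a) no guard lies on a link;
- (b) each guard separates its probe from all other terminals;
- (c) in each block, and for $i=1,2,3$, the set $V_i$ separates that block's terminals of level at most $i$ from all remaining terminals of the system.

A partition $(A,B)$ of the ends and probes is *crossing* if every link has one end in $A$ and one in $B$. The probes may be divided in any way.

**Theorem 3** *Consider $m$ positive Markov processes on a finite rooted tree, not necessarily binary, that contains a guarded system of $J\ge m$ blocks. Assume that all matrices on the links, and on the paths from guards to their probes, are nonsingular. Then for all mixture weights and every crossing partition,*
$$\operatorname{rank}F(A,B)\ge r^{2J-18m}.$$

**Proof.** We regard a signed measure on the patterns of a set of leaves as a tensor. To *contract* some of the leaves with a function is to multiply by that function of their states and sum over those states. Fixing their states is a special case, called a *slice*. By the rank of a tensor we mean the rank of its flattening between the remaining leaves of $A$ and of $B$.

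Contracting a single leaf does not increase the rank. A block has at most 16 ends and probes. Contracting all of them with an arbitrary function gives a linear combination of at most $r^{16}$ submatrices, and so multiplies the rank by at most $r^{16}$.

*Pins.* Fix a class $c$ and a guard $v$. The joint probability matrix of $X_v$ and $X_{z(v)}$ is nonsingular. Hence for each state $\alpha$ there is a function $\phi$ with
$$\mathbb E_c[\phi(X_{z(v)})\mid X_v]=\mathbf 1\{X_v=\alpha\}.$$
By (b), contracting $z(v)$ with $\phi$ has the same effect on the other terminals, within class $c$, as inserting the indicator of $X_v=\alpha$. We call this *pinning $v$ to $\alpha$ for class $c$*.

*A single block.* Let $S_j$ be the set of ends and probes of block $j$, and let $S_j'$ consist of those of level at most 1. Using the guards of this block, define
$$H_{c,j}=\operatorname{span}_x\ \mathbb P_c[X_{S_j}=\cdot\mid X_{V_3}=x],\qquad H'_{c,j}=\operatorname{span}_y\ \mathbb P_c[X_{S'_j}=\cdot\mid X_{V_2}=y].$$
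We claim that
$$\text{for every nonzero }\mu\in H_{c,j},\text{ the slices of }\mu\text{ over }S_j\setminus S'_j\text{ span }H'_{c,j}.\tag{2}$$
The slices lie in $H'_{c,j}$, because $V_2$ separates $S'_j$ from $V_3$ and from the probes of levels 2 and 3. For the converse, write $\mu=\sum_xu(x)\,\mathbb P_c[X_{S_j}=\cdot\mid X_{V_3}=x]$ and choose $x$ with $u(x)\ne0$. Pin $V_3$ to $x$, and pin $V_2$ to an arbitrary $y$. The result is a linear combination of slices, and it equals
$$u(x)\ \mathbb P_c[X_{V_2}=y\mid X_{V_3}=x]\ \mathbb P_c[X_{S'_j}=\cdot\mid X_{V_2}=y].$$
The middle factor is positive, so (2) follows.

*Eliminating classes.* By (c), the distribution of $X_{A\cup B}$ in class $c$ lies in $\bigotimes_jH_{c,j}$. The mixture therefore has the form
$$Q=\sum_{c\in\mathcal C}Q_c\ne0,\qquad Q_c\in\bigotimes_{j\in\mathcal J}H_{c,j},\tag{3}$$
with $\mathcal C=[m]$ and $\mathcal J=[J]$.

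Suppose that $\bigcap_{c\in\mathcal C}H_{c,j}=\{0\}$ for some $j\in\mathcal J$. Then the annihilators of these spaces together span all functions of $X_{S_j}$. Since $Q\ne0$, some function in one of the annihilators contracts $Q$ to a nonzero tensor. This tensor again has the form (3), with one block and one class fewer. Repeat the step as long as possible. The set $\mathcal C$ never becomes empty, so we stop after $t<m$ steps.

*The surviving classes.* For every remaining block $j$, the spaces $H_{c,j}$ with $c\in\mathcal C$ now share a nonzero vector. By (2), the spaces $H'_{c,j}$ with $c\in\mathcal C$ are all equal.

Fix one $c\in\mathcal C$, and take a nonzero slice $Q'$ of $Q$ over all remaining probes of levels 2 and 3. Then $Q'\in\bigotimes_{j\in\mathcal J}H'_{c,j}$. In each block, $V_1$ separates $S'_j$ from $V_2$. Writing $V_{1,j}$ for the guards of level 1 in block $j$, we can therefore expand
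$$Q'=\sum_xu(x)\bigotimes_{j\in\mathcal J}\mathbb P_c[X_{S'_j}=\cdot\mid X_{V_{1,j}}=x_j].$$
Choose $x$ with $u(x)\ne0$, and pin all these guards to $x$ for class $c$. We obtain $u(x)\bigotimes_jN_j$, where $N_j$ is the class $c$ distribution of the four ends of block $j$ given $X_{V_{1,j}}=x_j$.

It remains to find the rank of $N_j$. Let $u_1,u_2$ be the endpoints of the path joining the two links. By (a) and positivity, the conditional distribution of the states along the links is a product of three kinds of factors: entries of the edge matrices on the links, positive functions of single vertices, and one positive function of $(X_{u_1},X_{u_2})$. The flattening of $N_j$ is thus
$$(K_1\otimes K_2)\,\Delta\,(K_1'\otimes K_2').$$
Here $\Delta$ is a positive diagonal matrix, and each $K_i$ and $K'_i$ is a product of nonsingular edge matrices, their transposes, and positive diagonal matrices. So $N_j$ has rank $r^2$.

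Only the $t$ elimination steps could have increased the rank. Hence $r^{2(J-t)}\le r^{16t}\operatorname{rank}F(A,B)$, which proves the theorem. □

### 4.2 A quantitative version

Theorem 3 has no exceptional parameters beyond those excluded in its statement. This allows us to bound a singular value by the following result.

**Theorem 4** (Łojasiewicz inequality, see [4, Corollary 2.6.7]) *Let $\Phi$ and $\Psi$ be continuous semialgebraic functions on a compact semialgebraic set, and suppose that $\Phi$ vanishes wherever $\Psi$ does. Then $|\Psi|\ge a|\Phi|^b$ on this set, for some $a,b>0$.*

**Theorem 5** *There are $a,b>0$, depending only on $m$ and $r$, with the following property. Suppose that $T$ carries an $(f,\theta)$-regular $m$-class model and a guarded system of $76m$ blocks. Suppose also that each link, and each path from a guard to its probe, has at most $h$ edges. Then every crossing partition satisfies*
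$$\sigma_R(F(A,B))\ge a\,(f\theta^h)^b,\qquad\text{where }R=r^{134m}.$$

**Proof.** Pass to the tree of segments of $T_{|A\cup B}$, marking the guards as well. The guarded system is preserved, and the new tree has $O(m)$ vertices. For given $m$, there are only finitely many possibilities for this rooted tree together with its guarded system and partition. Fix one of them.

The mixture weights, root distributions and stochastic matrices on this tree range over a product of closed simplices. On this set let $\Psi=\sigma_R(F(A,B))$. Let $\Phi$ be the minimum, over all classes, of the root probabilities, the matrix entries, and the absolute determinants of the segments lying on links or on paths from guards to probes. Both functions are continuous and semialgebraic.

Since $2\cdot76-18=134$, Theorem 3 shows that $\Phi>0$ implies $\Psi>0$. Theorem 4 gives $\Psi\ge a\Phi^b$. As $\Phi\le1$, one pair $a,b$ serves for all the finitely many cases. Finally, $\Phi\ge f\theta^h$ in the given model, by (III). □

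The paths between blocks may be arbitrarily long, since their determinants do not enter $\Phi$. For this reason the sequence length will depend on the depth of $T$ and not on its diameter.

## 5 The Rank-Antiwitness Tree Construction (RATC)

### 5.1 Antiwitnesses

Put
$$s=1216m,\qquad c_0=2\cdot10^7,\qquad \epsilon=r^s\sqrt{s\lceil\log(2rn)\rceil/k}.$$
Let $\mathcal E$ be the event that, on every set of at most $s$ leaves, the observed pattern frequencies are within $\epsilon$ of the mixture distribution in the $\ell_1$ norm.

There are at most $(2rn)^s$ patterns on such sets. By Hoeffding's inequality, each frequency errs by more than $\epsilon r^{-s}$ with probability at most $2(2rn)^{-2s}$. Hence
$$\mathbb P[\mathcal E]\ge1-1/n.\tag{4}$$

The *observed rank* of $(A,B)$ is the number of singular values of $\hat F(A,B)$ that exceed $\epsilon$. Suppose that $\mathcal E$ holds and $|A\cup B|\le s$. By Weyl's inequality, the observed rank is at most the rank of $F(A,B)$, and it is at least $j$ whenever $\sigma_j(F(A,B))>2\epsilon$.

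**Definition 2:** Let $T'$ be a binary tree on $U\subseteq[n]$. An *antiwitness* to $T'$ is a triple of disjoint sets $A,B\subseteq U$ and $Z\subseteq[n]$, of total size at most $s$, with the following property. For every partition $Z=Z_1\cup Z_2$, the observed rank of $(A\cup Z_1,B\cup Z_2)$ exceeds $mr^{p_{T'}(A,B)}$.

We borrow the word from [9], where it denotes a quartet that refutes a proposed pair of siblings.

**Lemma 2** *In any $m$-class model, if $\mathcal E$ holds then $T$ has no antiwitness.*

**Proof.** Given $A,B,Z$, delete $p_T(A,B)$ edges so that no path joins $A$ to $B$. Put a leaf of $Z$ in $Z_1$ if its component meets $A$, and in $Z_2$ otherwise. The same edges disconnect $A\cup Z_1$ from $B\cup Z_2$, and Lemma 1 applies. □

### 5.2 RATC

**The RATC algorithm.** The input is the sequences and an ordering $x_1,\dots,x_n$ of the leaves.

♢ Start with the list consisting of the unique tree on $x_1,x_2,x_3$.

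♢ For $i=4,\dots,n$ do:

- Form all trees obtained by attaching $x_i$ to an edge of a tree on the list.
- Let the new list consist of those that have no antiwitness.
- If it has more than $(2n)^{3(c_0+2)m}$ members, return *Fail*.

♢ Return the list.

An antiwitness to an induced subtree is also an antiwitness to the whole tree. So if RATC does not fail, it returns exactly the binary trees on $[n]$ that have no antiwitness. The ordering affects only whether it fails.

### 5.3 Preliminary material

**Theorem 6** (Alon [3]) *Consider a family of subgraphs of a tree, each with at most $q$ connected components. If no more than $\nu$ of them are pairwise vertex-disjoint, then some set of at most $2q^2\nu$ vertices meets all of them.*

**Lemma 3** *Suppose that $N$ links in a binary tree $T'$ have distinct ends, and that no more than $N/2$ of them are pairwise vertex-disjoint. Then the ends can be partitioned into $A$ and $B$, with one end of each link in each set, so that $p_{T'}(A,B)\le7N/8$.*

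**Proof.** Think of $A$ and $B$ as two colors. The parsimony score is the least number of bichromatic edges in a coloring of all vertices that extends the given one.

We maintain a set of *active* leaves and a partition of the links into *groups*. Within a group, the colors of the ends are fixed up to interchange. Initially all $2N$ ends are active, and each link is a group whose two ends have different colors.

While at least two leaves are active, choose active leaves $x,y$ that are the only active leaves on one side of some edge $e$. If only two are active, choose those. If they belong to different groups, merge the groups so that $x$ and $y$ have the same color. Now, if $x$ and $y$ have the same color, deactivate $y$. Otherwise deactivate both and pay one unit.

In the first case, deactivation does not lower the parsimony score of the active leaves. Indeed, in an optimal coloring without $y$, that whole side of $e$ can be given the color of $x$ at no extra cost. In the second case the score falls by at most one. Indeed, that side can be given the color of the opposite endpoint of $e$, except for one of $x$ and $y$. Both statements are trivial when only two leaves are active. So the score is at most the total payment. Each merger deactivates a leaf without payment, so with $g$ mergers the payment is at most $(2N-g)/2$.

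A link that is never merged has both ends deactivated in a single step. At that moment it is disjoint from every link joining two other active leaves. The unmerged links are therefore pairwise disjoint, and there are at most $N/2$ of them. It follows that there are at most $3N/4$ groups at the end. Thus $g\ge N/4$, and the payment is at most $7N/8$. □

The *neighborhood* of a pair of links is the subgraph of $T$ induced by the vertices within distance 9 of them.

**Lemma 4** *Suppose that $T$ contains $5J$ pairs of vertex-disjoint links, and that the neighborhoods of different pairs are vertex-disjoint. Then $J$ of the pairs extend to a guarded system in which every probe is within distance $d+1$ of its guard.*

**Proof.** Let $T_0$ be the subtree spanned by all $20J$ ends, and call its vertices of degree three *forks*. There are fewer than $20J$ forks, so fewer than $4J$ neighborhoods contain five or more. Keep $J$ pairs whose neighborhoods contain at most four forks each.

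For one such pair, let $\Lambda_i$ be the set of vertices of $T_0$ at distance $i$ from the union of its links. Then $|\Lambda_1|$ is at most the number of forks in $\Lambda_0$. For $i\ge1$, the difference $|\Lambda_{i+1}|-|\Lambda_i|$ is at most the number of forks in $\Lambda_i$. Hence $|\Lambda_i|\le4$ for $1\le i\le9$.

Two of the forks lie in $\Lambda_0$, at the endpoints of the path joining the links. So for some $t\in\{0,3,6\}$, the sets $V_i=\Lambda_{t+i}$, $i=1,2,3$, contain no fork. Take their vertices as guards. Each has degree two in $T_0$, so its third edge leads to a branch of $T$ disjoint from $T_0$. Let its probe be a nearest leaf in that branch.

The branches of different guards are disjoint, and (a) and (b) follow. For (c), observe that the distance to the two links changes by at most one along each edge of $T_0$, and that it exceeds 9 at the ends and guards of all other blocks. □

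### 5.4 Proof of correctness of RATC

**Theorem 7** *Consider an $(f,\theta)$-regular $m$-class model, and suppose that $\mathcal E$ holds. Let $\ell\ge d$ be an integer such that*
$$2\epsilon<a\,(f\theta^{4\ell})^b,\tag{5}$$
*with $a,b$ as in Theorem 5. If $U\subseteq[n]$ has at most $q$ $\ell$-components, then every binary tree $T'$ on $U$ with no antiwitness satisfies*
$$d_{TBR}(T',T^*_{|U})\le c_0m+q-1.$$

**Proof.** A *conflict* is a pair of vertex-disjoint links of $T$, each with at most $4\ell$ edges and with ends in $U$, such that the corresponding links of $T'$ share a vertex.

*Step 1: few vertices meet all conflicts.* Suppose that $380m$ conflicts have pairwise disjoint neighborhoods. By Lemma 4, $76m$ of them extend to a guarded system. Let $Z$ be its set of probes. Among the $152m$ corresponding links of $T'$, no more than half are pairwise disjoint. Lemma 3 partitions their ends into $A$ and $B$ with $p_{T'}(A,B)\le133m$.

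For every partition $Z=Z_1\cup Z_2$, the partition $(A\cup Z_1,B\cup Z_2)$ is crossing, and it involves at most $16\cdot76m=s$ leaves. By Theorem 5 with $h=4\ell$, and by (5), its observed rank is at least $r^{134m}>mr^{133m}$. So $(A,B,Z)$ is an antiwitness, contrary to assumption.

Each neighborhood has at most two components. By Theorem 6, some set of at most $8\cdot380m$ vertices meets the neighborhood of every conflict. Let $Y$ consist of all vertices within distance 9 of this set. Then $Y$ meets a link of every conflict, and
$$|Y|\le8\cdot380m\cdot3\cdot2^9\le c_0m/4.$$

*Step 2: a partition of $U$.* Define a graph $G$ on $U\setminus Y$ by joining two leaves if their link in $T$ avoids $Y$ and has at most $2\ell$ edges. Partition $U$ into the components of $G$ and the single leaves of $U\cap Y$.

At most $q$ components of $G$ are unions of $\ell$-components of $U$. Any other component contains a leaf $x$ within distance $\ell$ of a leaf $y\in U$ outside it. The path from $x$ to $y$ must meet $Y$. Assign to this component the directed edge by which the path first enters $Y$. If two components received the same edge, their leaves $x$ would be adjacent in $G$. So there are at most $3|Y|$ such components, and at most $q+4|Y|\le q+c_0m$ parts in all.

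*Step 3: the partition is an agreement forest.* Suppose that the links of two edges of $G$ meet at a vertex $v$ of $T$. Each has an end within distance $\ell$ of $v$, and these ends are equal or adjacent in $G$. Hence different parts span disjoint subtrees of $T$.

Two edges of $G$ in different components thus have disjoint links that avoid $Y$. They do not form a conflict, so their links in $T'$ are disjoint. The subtree of $T'$ spanned by a part with more than one leaf is the union of such links. Hence different parts span disjoint subtrees of $T'$ as well.

Finally, let $V$ be a component of $G$. The tree $T_{|V}$ avoids $Y$. Let an edge $e$ of this tree divide $V$ into sets $V'$ and $V''$, each with at least two leaves. Every leaf of $V'$ is connected in $G[V']$ to a leaf with a $G$-neighbor in $V''$. Any two leaves of the latter kind are within distance $4\ell$, since both are within $2\ell$ of the nearer endpoint of $e$. So $V'$ is connected by links of at most $4\ell$ edges, and the same holds for $V''$.

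The links for $V'$ and those for $V''$ lie on opposite sides of $e$ and avoid $Y$. As before, it follows that $V'$ and $V''$ span disjoint subtrees of $T'$. Every split of $T^*_{|V}$ is therefore a split of $T'^*_{|V}$, and these two binary trees are equal. Theorem 1 completes the proof. □

## 6 The Rank-Antiwitness Method (RAM)

### 6.1 Search strategy

By Theorem 7, the lists in RATC stay small if every initial segment of the ordering has few $\ell$-components. For a single process, pairwise correlations would suggest such an ordering. In a mixture, distant leaves can be correlated through the class, and the correlations of nearby leaves can cancel. We correct both effects by weighting the sites.

A *feature* is a function $\psi=\mathbf 1\{X_x=\alpha,X_y=\beta\}$, where the leaves $x$ and $y$ may coincide. A *weight function* is a product of at most $m-1$ factors $\pm(\psi-u)$, where $\psi$ is a feature and $u\in\{0,1/k,\dots,1\}$. Write $\hat{\mathbb E}$ for the average over the sites. For a weight function $g$ with $\hat{\mathbb E}g\ne0$, put
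$$\Gamma(\alpha,\beta)=\hat{\mathbb E}\big[g\,\mathbf 1\{X_x=\alpha,X_y=\beta\}\big]\big/\hat{\mathbb E}g.$$
The *score* of this table is
$$\max_{\alpha,\beta}\Big|\Gamma(\alpha,\beta)-\sum_{\beta'}\Gamma(\alpha,\beta')\sum_{\alpha'}\Gamma(\alpha',\beta)\Big|,$$
and we call it the *$g$-score* of $x,y$.

A *trial* consists of two such weight functions $g_1,g_2$ and a threshold $t\in\{0,1/k,\dots,1\}$. Its graph joins two leaves if their $g_1$-score and $g_2$-score both exceed $t$. Its ordering lists the components of this graph one after another, each in breadth-first order.

**The RAM algorithm.** Run RATC on the ordering of every trial, and return the first list obtained. If all runs fail, return *Fail*.

### 6.2 Some trial succeeds

**Lemma 5** *There is an integer $C_1=C_1(m,r,f,\theta)\ge3$ with the following property. In an $(f,\theta)$-regular $m$-class model, suppose that $\mathcal E$ holds and $\epsilon\le e^{-C_1d}$. Then for some trial, every initial segment of the ordering has at most $2m-1$ $(C_1d)$-components.*

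**Proof.** Put $\lambda=2d+1$ and $\delta=f^r\theta^\lambda/(10r)$. In any one class, the joint probability matrix of two distinct leaves within distance $\lambda$ has absolute determinant at least $f^r\theta^\lambda$. Its singular values are at most one, so it is at spectral distance at least $f^r\theta^\lambda$ from every matrix of rank one. Its score is therefore at least $10\delta$.

Let $D>4m\lambda$ be an integer, to be fixed below. Call a feature *local* if its leaves are within distance $\lambda$.

*The weight functions.* We construct $g_1$ and then $g_2$ by the same procedure, at first without rounding the constants $u$. Start with $g=1$ and $w'_c=w_c$, and call a class *alive* if $w'_c>0$. Look for a local feature $\psi$ such that:

- its leaves are at distance at least $2D$ from the leaves of all features chosen so far, for either function;
- the largest and smallest values $u^+,u^-$ of $\mathbb E_c\psi$ over the living classes differ by at least $\delta$.

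If there is one, multiply $g$ by either $\psi-u^-$ or $u^+-\psi$, and multiply each $w'_c$ by the expectation of this factor in class $c$. The weights remain nonnegative, and at least one class dies. The two factors sum to at least $\delta$, so we can choose one that keeps at least a fraction $\delta/2$ of the total weight.

Repeat until no such feature exists. This takes at most $m-1$ steps, and the final total $\omega=\sum_cw'_c$ is at least $(\delta/2)^{m-1}$.

Call a leaf *ordinary* if it is at distance at least $2D$ from the leaves of all chosen features. For each of the two functions, the expectations of a local feature on ordinary leaves differ by less than $\delta$ among the living classes.

*Approximate independence.* Consider at most $m+1$ sets of leaves, with at most $2m$ leaves altogether. Suppose that each set has diameter at most $\lambda$, and that different sets are at distance at least $D$. The tree they span has at most $4m$ segments. Call a segment *long* if it has at least $D/(4m)$ edges. Every path between two of the sets contains a long segment, and no path within a set does.

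In a given class, replace all rows of the matrix of each long segment by its first row. The sets become independent, and the distribution changes by at most $\xi=4m(1-f)^{D/(4m)}$ in total variation. Hence, for functions of these sets bounded by one in absolute value, the expectation of the product is within $2(m+2)\xi$ of the product of the expectations.

Let $g$ be $g_1$ or $g_2$, and let $x,y$ be at distance at least $D$ from the leaves of its features. Suppose that $L(x,y)\le\lambda$ or $L(x,y)\ge D$. In these two cases respectively, define
$$\Gamma^*(\alpha,\beta)=\sum_c\frac{w'_c}{\omega}\,\mathbb P_c[X_x=\alpha,X_y=\beta],\qquad \Gamma^*(\alpha,\beta)=\sum_c\frac{w'_c}{\omega}\,\mathbb P_c[X_x=\alpha]\,\mathbb P_c[X_y=\beta].$$
Now round the constants in $g$ to multiples of $1/k$. The numerator and denominator of $\Gamma(\alpha,\beta)$ are then within
$$\zeta=2(m+2)\xi+m/k+\epsilon$$
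of $\omega\Gamma^*(\alpha,\beta)$ and $\omega$. If $\zeta/(\omega\delta)$ is below a suitable constant depending only on $r$, then $\hat{\mathbb E}g\ne0$, and the scores of $\Gamma$ and $\Gamma^*$ differ by at most $\delta$. We have $\omega\delta\ge e^{-O(d)}$ and $1/k\le\epsilon$, where implied constants depend only on $m,r,f,\theta$. So this condition holds for some $D=O(d)$, once $C_1$ is large enough.

*The graph.* Choose the threshold strictly between $2\delta$ and $6\delta$. The graph of the trial has two properties.

(i) *Ordinary leaves within distance $\lambda$ are adjacent.* For either weight function, the entries and marginals of $\Gamma^*$ are within $\delta$ of those of any living class. So $\Gamma^*$ has score at least $7\delta$, and $\Gamma$ has score at least $6\delta$.

(ii) *An ordinary leaf $y$ has no neighbor $x$ with $L(x,y)\ge D$.* The features of $g_1$ are at distance at least $2D$ from those of $g_2$. So for one of the two functions, $x$ is at distance at least $D$ from all its features. For that function, $\mathbb P_c[X_y=\beta]$ varies by less than $\delta$ among the living classes. So $\Gamma^*$ has score at most $\delta$, and $\Gamma$ has score at most $2\delta$.

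*The ordering.* Take $C_1$ so large that $\ell=C_1d\ge4D+3\lambda$, and let $U$ be an initial segment. The leaves at distance less than $2D+\lambda$ from a given chosen feature are within distance $\ell$ of each other. So at most $2m-2$ of the $\ell$-components of $U$ contain a leaf this close to a chosen feature.

Let $V$ be any other $\ell$-component. By (ii), it is a union of components of the trial graph restricted to $U$. At most one of those components is not a whole component of the trial graph, by the choice of ordering.

Suppose that $V$ contains a whole component $K$. Every leaf within distance $\lambda$ of $K$ is ordinary, and so belongs to $K$ by (i). Since $[n]$ has only one $\lambda$-component, $K=[n]$ and hence $V=[n]$. Otherwise $V$ is the single unfinished component. In both cases there is only one such $V$. □

## 7 How RAM performs on m classes of sites

### 7.1 Sequence length and running time

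**Theorem 8** *For all $m,r$ and $f,\theta>0$ there is a constant $C$ with the following property. Suppose that $k$ sites evolve on a binary tree $T$ under an $(f,\theta)$-regular $m$-class model, and that*
$$k\ge C^{depth(T)}\log n.\tag{6}$$
*Then with probability at least $1-1/n$, RAM returns a list that contains $T$, and every tree $T'$ on the list satisfies*
$$d_{TBR}(T,T')\le c_0m.$$
*On every input, the running time is $(rnk)^{O(m)}$.*

**Proof.** By (4), we may assume that $\mathcal E$ holds. Put $\ell=C_1d$. Condition (5) and the hypothesis of Lemma 5 both hold once $\epsilon\le e^{-C_2d}$, for a suitable $C_2(m,r,f,\theta)$. Since $d\le2\,depth(T)$, this follows from (6) when $C$ is large.

Consider the trial supplied by Lemma 5. By Theorem 7, every tree that RATC retains on an initial segment $U$ is within $(c_0+2)m$ moves of $T^*_{|U}$. There are at most $(2n)^{3(c_0+2)m}$ such trees, so this run does not fail.

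RAM therefore returns the list of all binary trees on $[n]$ with no antiwitness. This list contains $T$ by Lemma 2. Since $\ell\ge2d+1$, Theorem 7 applies to $U=[n]$ with $q=1$, and gives the bound on the distance.

There are $(rnk)^{O(m)}$ trials. Each run examines $n^{O(m)}$ trees, and for each tree it examines $n^{O(m)}$ triples and partitions. An observed rank is the number of eigenvalues of the rational matrix $\hat F\hat F^{\mathsf T}$ above the rational number $\epsilon^2$. This matrix has order at most $r^s$, and the number can be computed exactly in time polynomial in its size. □

**Corollary 1** *Fix $m,r,f,\theta$. Under $(f,\theta)$-regular $m$-class models, the conclusion of Theorem 8 holds with $k=n^{O(1)}$ for all binary trees. It holds with $k=(\log n)^{O(1)}$ for all but a fraction $o(1)$ of the binary trees on $[n]$.*

**Proof.** Every tree has depth at most $\log_2n$. A uniformly random tree has depth at most $(2+o(1))\log_2\log_2(2n)$ with probability $1-o(1)$; see [8] and [9, Theorem 10(i)]. □

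### 7.2 Identifiability and confidence in the output

**Corollary 2** *Suppose that a distribution on leaf patterns is a mixture of $m$ Markov processes on a binary tree $T$, and also a mixture of $m$ Markov processes on a binary tree $T'$. If all these processes are positive and have nonsingular matrices, then $d_{TBR}(T,T')\le c_0m$.*

**Proof.** The processes are $(f,\theta)$-regular for some $f,\theta>0$. Draw enough independent sites from the common distribution, and apply Theorem 8 to both descriptions. With probability at least $1-2/n>0$, the list contains $T'$ and all its members are within $c_0m$ moves of $T$. □

Together with Theorem 2, this shows that for large $n$, the greatest TBR distance that $m$ positive nonsingular classes can conceal lies between $m-1$ and $c_0m$.

Lemma 2 needs neither regularity nor a lower bound on $k$. So under any $m$-class model, the probability that RAM returns a list omitting $T$ is at most $1/n$. In particular, an empty list is evidence against all $m$-class models on a single tree.

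## 8 Summary and future research

For a fixed number of regular classes of sites, sequence lengths of the form established in [9] suffice to recover the tree up to a number of rearrangements independent of $n$. The order $m$ of this number cannot be improved uniformly in $f$ and $\theta$.

RAM is not a practical method. The constant $c_0$ is very large, and it appears in the exponent of the running time. The constant $C$ comes from the Łojasiewicz inequality, and we have not estimated it. Our hypotheses exclude invariable sites and classes with singular matrices. The construction in Theorem 2 uses matrices with negative eigenvalues, so it does not show that order $m$ is necessary for continuous-time reversible processes.

Four problems remain open: (1) to find the exact number of moves that $m$ classes can conceal; (2) to obtain an explicit dependence of $C$ on $m$; (3) to decide whether it is enough for one class of substantial weight to be regular; and (4) to decide whether $O(\log n)$ sites suffice for all trees when the edges are short in every class.
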